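\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Reflected autoregressive processes with L\'evy-type dependence on the system time: rational service transforms and heavy-traffic laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single-server queue in which the interarrival time following a customer is an additive delay plus a subordinator, drawn from a finite family, evaluated at that customer's system time. This dependence structure was proposed by Dimitriou and Fiems. Linear subordinators give reflected autoregressive processes, but the iteration used for those processes breaks down once a subordinator has jumps of finite size. For positive service times that have a rational transform and are independent of the delays, we obtain the transient and stationary waiting time transforms, for arbitrary nonzero subordinators and any delay distribution. They are given by factorially convergent series and a finite linear system, which we prove to be uniquely solvable.

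For general, possibly dependent, service times and delays satisfying uniform second-moment conditions, we determine all scaling limits of the stationary law as the dependence becomes weak, with fixed selection probabilities and a load that is asymptotically at least one. One Airy-type contour integral approximates this law with a Wasserstein error of smaller order than the mean. The same holds at a long geometric horizon for an initially empty queue. The limits form an infinite-dimensional family that contains the exponential and truncated normal laws. If fixed subordinators are slowed down, and their averaged exponent is regularly varying at zero with index $\alpha$, the stationary limit is Mittag-Leffler, of index $1/(3-\alpha)$ at critical load and $1/(2-\alpha)$ in overload.
\end{abstract}

\section{Introduction}
We are concerned with the stochastic recursion
\begin{equation}\label{rec}
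W_{n+1}=[W_n+B_n-A_n]^+,\qquad A_n=X_n(W_n+B_n)+J_n,\qquad n=0,1,\ldots,
\end{equation}
where $x^+=\max(x,0)$. The pairs $(B_n,J_n)$ are independent copies of a nonnegative random vector $(B,J)$. The processes $X_n(\cdot)$ are independent copies of a process $X(\cdot)$, and are independent of these pairs. With probability $p_i>0$, $i=1,\ldots,N$, the process $X$ is a subordinator with Laplace exponent
\begin{equation}\label{bern}
\psi_i(s)=d_is+\int_{(0,\infty]}(1-e^{-sz})\Pi_i(dz),\qquad d_i\geq0,\quad \int\min(1,z)\Pi_i(dz)<\infty .
\end{equation}
An infinite jump is allowed and empties the system. We put $\psi:=\sum_ip_i\psi_i$ and assume $\psi\not\equiv0$.

In queueing terms, $W_n$, $B_n$ and $S_n:=W_n+B_n$ are the waiting, service and system time of customer $n$, and the source reacts to a long system time by postponing the next arrival. Let $\phi_B$ and $\chi$ be the Laplace--Stieltjes transforms (LSTs) of $B$ and $J$. For independent $B$ and $J$,
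\begin{equation}\label{dep}
E(e^{-sA_n}\,|\,S_n=t)=\chi(s)\sum_{i=1}^Np_ie^{-\psi_i(s)t},
\end{equation}
which is the general dependence on the system time introduced by Dimitriou and Fiems \cite[subsection 7.1]{df}.

For linear $\psi_i$, recursion \eqref{rec} defines a reflected autoregressive process. The exact analysis of such processes was developed in \cite{bmr} for a constant multiplier, and in \cite{blmp,huang} for random ones. Interarrival times proportional to the system time were treated in \cite{bm} and \cite[subsection 2.3]{df}. In \cite{blm} the term $aW_n$ is replaced by a subordinator evaluated at $W_n$; there the subordinator is added, whereas in \eqref{rec} it is subtracted. The resulting functional equations are typically solved by iterating self-mappings of the right half-plane, for which \cite{abr,da} give a general theory. For \eqref{dep} the mappings are $g_i(s)=s+\psi_i(-s)$, and it is suggested in \cite{df} to proceed in this way when they are contractions. However, $g_i$ cannot preserve the half-plane if the subordinator has jumps of finite size (Remark \ref{nocon}). We know of no earlier solution in that case.

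Scaling limits are also left open in \cite{df}, where a diffusion analysis is anticipated. Without dependence one has Kingman's exponential law \cite{king}. Weak linear dependence leads to normal and truncated normal laws \cite{whitt,bmr}; see \cite{kms} for recent work on queues with state-dependent speeds.

Our contribution is twofold. In Section \ref{exact} we solve \eqref{rec}, in the transient and in the stationary regime, when $B>0$ has a rational LST and is independent of $J$, and no $\psi_i$ vanishes identically. The functions $\chi$ and $\psi_i$ need not be rational, and no commutativity or contraction is required. The idea is to follow the poles of the transform, which move under the \emph{inverses} of the mappings $u\mapsto u-\psi_i(u)$.

In Sections \ref{family} and \ref{limits} the joint law of $(B,J)$ is general. Put $b:=E(B-J)$ and $v:=\frac12E((B-J)^2)$. Consider any sequence of models with fixed $p_i$ and uniformly integrable $B^2+J^2$, such that $\psi(1)\to0$, $\liminf b\geq0$ and $\liminf v>0$. We prove that the stationary waiting time $W$ is within Wasserstein distance $o(E(W))$ of the law with density proportional to
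\begin{equation}\label{intro}
\frac1{2\pi\ii}\int_{\Gamma_1}\exp\Big(-sx+\int_1^s\frac{vu^2+bu}{\psi(u)}\,du\Big)ds,\qquad x>0 .
\end{equation}
Here $\Gamma_c$ consists of the two rays $c+te^{\pm\ii\pi/3}$, $t\geq0$, and is oriented upwards. No relation between the speeds of convergence is imposed, and no regularity of $\psi$. Theorem \ref{main} contains this statement, its transient counterpart, and a description of all possible limits. At critical load the limit is a truncated normal law only if the rescaled exponent becomes linear. Theorem \ref{ml} identifies the Mittag-Leffler limits that arise under regular variation.

Some ingredients are borrowed. Kendall's identity is classical \cite{bertoin}. Building a solution from exponentials that successively correct each other is in the spirit of the compensation approach \cite{awz}, and mixtures of exponentials were used for iterated Brownian motions in \cite{cm}. Passing to the limit directly in a stationary equation follows the approach of \cite{bdm}. For constant $\psi$, \eqref{intro} reduces to an Airy function, as is familiar from Brownian motion killed at a linear rate \cite{kac}.

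Throughout, $C$ denotes a finite positive constant that may change from line to line.

\section{Service times with a rational transform}\label{exact}
In this section we assume that
\begin{itemize}
\item $B$ and $J$ are independent, and $\psi_i\not\equiv0$ for all $i$;
\item $P(B=0)=0$, and $\phi_B$ is rational, with poles $-\mu_j$ of multiplicities $m_j$.
\end{itemize}
Let $\mathcal E$ be the complex linear span of the functions $x^le^{-\mu_jx}$, $0\leq l<m_j$. It has dimension $m:=\sum_jm_j$, is invariant under translations, and contains the density $f_B$ of $B$. For negative arguments, $f_B$ denotes the analytic continuation of this density. For a function $f$ on $(0,\infty)$ we write
\[
\|f\|_\rho:=\int_0^\infty e^{\rho x}|f(x)|dx,\qquad \hat f(s):=\int_0^\infty e^{-sx}f(x)dx,
\]
and we put $e_\theta(x):=e^{-\theta x}$.

\subsection{Iterating the inverse mappings}
Let $\xi_i(t)$ be the process $t-X(t)$, given that the $i$th subordinator is drawn. If $d_i\geq1$, then $\xi_i\leq0$. For $i\in\mathcal I:=\{i:d_i<1\}$, let $T_x$ be the first passage time of $\xi_i$ above $x>0$. By \cite[Theorem VII.1 and Corollary VII.3]{bertoin},
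\[
E(e^{-\theta T_x})=e^{-x\Phi_i(\theta)},\qquad xP(\xi_i(t)\in dx)\,dt=tP(T_x\in dt)\,dx,
\]
where, for $\theta>0$, $\Phi_i(\theta)$ is the unique positive root $u$ of $u-\psi_i(u)=\theta$. The second relation is Kendall's identity. Both relations are immediate for a pure drift. They also hold if $\gamma:=\Pi_i(\{\infty\})>0$, since this multiplies both measures by $e^{-\gamma t}$.

Being a Laplace exponent, $\Phi_i$ is analytic in $\re\theta>0$, and $\re\Phi_i(\theta)\geq\Phi_i(\re\theta)>\re\theta$. For such $\theta$ and $x>0$ we obtain
\begin{equation}\label{pot}
\int_0^\infty e^{-\theta t}P(\xi_i(t)\in dx)dt=\frac1xE(T_xe^{-\theta T_x};T_x<\infty)\,dx=\Phi_i'(\theta)e^{-\Phi_i(\theta)x}dx .
\end{equation}
For integrable $f$, let $\mathcal Kf$ be the density on $(0,\infty)$ of the measure $\int_0^\infty f(t)P(t-X(t)-J\in dx)dt$. This density exists for $f=e_1$ by \eqref{pot}, and hence for all $f$. Moreover,
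\begin{equation}\label{K}
\mathcal Ke_\theta=\sum_{i\in\mathcal I}p_i\Phi_i'(\theta)\chi(\Phi_i(\theta))\,e_{\Phi_i(\theta)} .
\end{equation}
Differentiating $l$ times in $\theta$ gives the action of $\mathcal K$ on $x^le^{-\theta x}$. If $S_n$ has density $f$, then $S_{n+1}$ has density
\[
\mathcal Qf:=f_B*\mathcal Kf+\Big(\int_0^\infty (f-\mathcal Kf)\,dx\Big)f_B,\qquad\text{where } (f_B*h)(x):=\int_0^xf_B(x-y)h(y)dy .
\]
The operator $\mathcal Q$ is positive and preserves integrals, so $\|\mathcal Qf\|_0\leq\|f\|_0$.

Set $\rho_0:=\frac12\min_j\re\mu_j$, $\eta:=\min_i\psi_i(\rho_0)>0$ and $\rho_k:=\rho_0+k\eta$. For $k\geq1$,
\begin{equation}\label{gain}
\|\mathcal Kf\|_{\rho_k}\leq\sum_{i=1}^Np_i\int_0^\infty|f(t)|e^{t(\rho_k-\psi_i(\rho_k))}dt\leq\|f\|_{\rho_{k-1}} .
\end{equation}
Thus $\mathcal K$ improves the decay rate. Adding a service time destroys this gain, but only through a component in $\mathcal E$, which we now split off.

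Let $\mathcal V$ consist of the sums of an integrable function of bounded support and a finite linear combination of functions $x^le^{-\theta x}$ with $\re\theta>\rho_0$. This representation is unique, and we call the numbers $\theta$ that occur in it the exponents. An element of $\mathcal V$ has finite norm $\|\cdot\|_\rho$ if and only if all its exponents satisfy $\re\theta>\rho$. Let $\mathcal P:\mathcal V\to\mathcal E$ be the projection that keeps the terms $x^le^{-\mu_jx}$, $l<m_j$, and deletes everything else. Since $t-X(t)-J\leq t$, the operator $\mathcal K$ preserves boundedness of the support, so \eqref{K} gives $\mathcal K\mathcal V\subset\mathcal V$.

Put $\bar\mu:=1+\max_j\re\mu_j$, so that $|f_B(-z)|\leq Ce^{\bar\mu z}$ for $z\geq0$. If $\|h\|_\rho<\infty$ with $\rho>\bar\mu$, then
\begin{equation}\label{split}
(f_B*h)(x)=\int_0^\infty f_B(x-y)h(y)dy-\int_0^\infty f_B(-z)h(x+z)dz .
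\end{equation}
The first term belongs to $\mathcal E$, and the second has $\|\cdot\|_\rho$-norm at most $C\|h\|_\rho/(\rho-\bar\mu)$. For $h\in\mathcal V$ this has two consequences.
\begin{itemize}
\item We have $f_B*h\in\mathcal V$, and every exponent of $(I-\mathcal P)(f_B*h)$ is an exponent of $h$. For $h$ of bounded support this follows from \eqref{split}. For $h=x^le^{-\theta x}$ it follows by expanding $\phi_B(s)/(s+\theta)^{l+1}$ in partial fractions, also when $\theta$ equals some $\mu_j$.
\item If $\|h\|_\rho<\infty$ with $\rho>\bar\mu$, then $\mathcal P$ annihilates the second term in \eqref{split}. Hence $\|(I-\mathcal P)(f_B*h)\|_\rho\leq C\|h\|_\rho/(\rho-\bar\mu)$.
\end{itemize}
Define on $\mathcal V$ the operator
\[
\mathcal Nf:=(I-\mathcal P)\mathcal Qf=(I-\mathcal P)(f_B*\mathcal Kf).
\]
By \eqref{gain} and the first observation, $\|\mathcal N^kf\|_{\rho_k}<\infty$ for all $k$. By the second, $\|\mathcal N^kf\|_{\rho_k}\leq C\|\mathcal N^{k-1}f\|_{\rho_{k-1}}/(\rho_k-\bar\mu)$ as soon as $\rho_k>\bar\mu$. Therefore, with $C$ depending on $f\in\mathcal V$,
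\begin{equation}\label{fact}
\|\mathcal N^kf\|_{\rho_k}\leq\frac{C^{k+1}}{k!},\qquad k=0,1,\ldots .
\end{equation}
Since $\mathcal P\mathcal Q\mathcal N^kf=\mathcal Q\mathcal N^kf-\mathcal N^{k+1}f$, both series
\begin{equation}\label{GH}
G(r)f:=\sum_{k=0}^\infty r^k\mathcal N^kf,\qquad H(r)f:=\sum_{k=0}^\infty r^{k+1}\mathcal P\mathcal Q\mathcal N^kf
\end{equation}
converge in $L^1$, at a factorial rate, for every complex $r$. For $f\in\mathcal E$, each term is a finite sum, computed from \eqref{K} and partial fractions. Note that $H(r)f\in\mathcal E$. We write $\mathbf H(r)$ for the restriction of $H(r)$ to $\mathcal E$, an $m\times m$ matrix. From $\mathcal Q=\mathcal N+\mathcal P\mathcal Q$ we get
\begin{equation}\label{key}
(I-r\mathcal Q)G(r)f=f-H(r)f,\qquad f\in\mathcal V .
\end{equation}

Finally, $G(r)$ is injective on $\mathcal E$. Indeed, let $h\in\mathcal E$ satisfy $G(r)h=0$, and take $K$ with $\rho_K>\bar\mu$. The function $\sum_{k<K}r^k\mathcal N^kh=-\sum_{k\geq K}r^k\mathcal N^kh$ lies in $\mathcal V$ and has finite norm $\|\cdot\|_{\rho_K}$, so its projection is zero. Because $\mathcal P\mathcal N=0$, this projection equals $h$.

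\subsection{Transient analysis}
Let $W_0=w$, so that $S_0$ has density $f_w(x):=f_B(x-w)1(x>w)$, which lies in $\mathcal V$. For $|r|<1$ the operator $I-r\mathcal Q$ is invertible on $L^1$. If $h\in\mathcal E$ and $h=\mathbf H(r)h$, then \eqref{key} gives $G(r)h=0$, and so $h=0$. Hence $I-\mathbf H(r)$ is nonsingular. By \eqref{key}, the function
\begin{equation}\label{trans}
u_{w,r}:=G(r)\big[f_w+(I-\mathbf H(r))^{-1}H(r)f_w\big]
\end{equation}
satisfies $(I-r\mathcal Q)u_{w,r}=f_w$. It therefore equals $\sum_nr^n\mathcal Q^nf_w$, the generating function of the densities of the $S_n$.

\subsection{Stationary analysis}
Suppose $f\in L^1$ is real and $\mathcal Qf=f$. Then $|f|\leq\mathcal Q|f|$, and both sides have the same integral. So $|f|$ is invariant, and so are the positive and negative parts of $f$. As $f_B>0$ on $(0,\infty)$ outside a discrete set, $\mathcal Q$ maps each nonzero nonnegative function to one that is positive almost everywhere on a half-line. Thus one of the two parts vanishes. Consequently no nonzero invariant function, real or complex, has integral zero, and the invariant functions form a space of dimension at most one.

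By \eqref{key}, $G(1)$ maps the kernel of $I-\mathbf H(1)$ injectively into this space. Integrating \eqref{key} at $r=1$ shows that every function in the range of $I-\mathbf H(1)$ has integral zero. This range therefore omits $f_B$, and the kernel is not trivial. Since $S_n$ is the sum of the independent variables $W_n$ and $B_n$, we have proved the following result.

\begin{theorem}\label{thexact}
Let $B>0$ have a rational LST with $m$ poles, counted with multiplicity, and be independent of $J$. Let $\psi_i\not\equiv0$ for all $i$. Then the series \eqref{GH} converge for all complex $r$, and the following holds for $s\geq0$.
\begin{enumerate}
\item For $|r|<1$ the matrix $I-\mathbf H(r)$ is nonsingular, and with $u_{w,r}$ from \eqref{trans},
\[
Z_w(r,s):=\sum_{n=0}^\infty r^nE(e^{-sW_n}|W_0=w)=\frac{\hat u_{w,r}(s)}{\phi_B(s)} .
\]
\item The matrix $I-\mathbf H(1)$ has rank $m-1$. If $h$ spans its kernel and $u:=G(1)h$, then $\hat u(0)\neq0$. Recursion \eqref{rec} has a unique stationary law, the stationary system time has density $u/\hat u(0)$, and
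\[
Z(s):=E(e^{-sW})=\frac{\hat u(s)}{\hat u(0)\phi_B(s)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{nocon}
Suppose $g_i(s)=s+\psi_i(-s)$ extends from the imaginary axis to a mapping of $\re s\geq0$ into itself that is continuous there and analytic inside. Then $e^{-g_i(s)}$ is a bounded analytic extension of $E(e^{-s\xi_i(1)};\xi_i(1)>-\infty)$. By the Paley--Wiener theorem, $\xi_i(1)$ takes no finite negative values, which forces $\Pi_i((0,\infty))=0$. So the usual iteration can only apply to affine $\psi_i$.
\end{remark}

\subsection{The case of exponential service times}
Let $B\sim\exp(\mu)$. For words $\omega$ in the alphabet $\mathcal I$, of length $|\omega|$, define $\theta_\emptyset:=\mu$, $c_\emptyset:=1$ and
\[
\theta_{\omega i}:=\Phi_i(\theta_\omega),\qquad c_{\omega i}:=-c_\omega\,\frac{p_i\,\mu\,\Phi_i'(\theta_\omega)\chi(\theta_{\omega i})}{\theta_{\omega i}-\mu} .
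\]
Since $f_B*e_\theta=\mu(e_\mu-e_\theta)/(\theta-\mu)$, we have $\mathcal N^ke_\mu=\sum_{|\omega|=k}c_\omega e_{\theta_\omega}$. The terms of this sum have a common sign, and $\theta_\omega\geq\mu+\eta$ for $k\geq1$. Hence $\sum_{|\omega|=k}|c_\omega|\leq C\|\mathcal K\mathcal N^{k-1}e_\mu\|_0$, which decays factorially. As $m=1$, Theorem \ref{thexact} gives
\[
Z_0(r,s)=\frac{F(r,s)}{(1-r)F(r,0)},\qquad Z(s)=\frac{F(1,s)}{F(1,0)},\qquad F(r,s):=\sum_\omega r^{|\omega|}c_\omega\frac{\mu+s}{\theta_\omega+s} .
\]
Letting $s\to\infty$ yields $P(W=0)=\sum_\omega c_\omega/F(1,0)$.

\section{An Airy-type family of distributions}\label{family}
We now construct the laws that will appear as scaling limits. Consider $\ba=(v,b,q,\psi)$, where $v,q\geq0$, $b\in\mathbb R$, and $\psi$ is any function of the form \eqref{bern}, possibly zero, with drift $d$ and L\'evy measure $\Pi$. Call $\ba$ \emph{admissible} if
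\[
v+b^+>0\qquad\text{and}\qquad q+\psi(1)+(-b)^+>0 .
\]
Put $\kappa(s):=vs^2+bs-q$, $\bar\Pi(z):=\Pi((z,\infty])$, and $\nu(dz):=d\,\delta_0(dz)+\bar\Pi(z)dz$, where $\delta_0$ is the unit mass at zero. The measure $\nu$ has transform $\psi(s)/s$. We look for probability laws $\sigma$ on the \emph{open} half-line $(0,\infty)$, with finite mean, that solve the balance equation
\begin{equation}\label{bal}
\int\big[vg'(x)+bg(x)\big]\sigma(dx)=\int\Big[q\int_0^xg(y)dy+x\int_{[0,x]}g(x-z)\nu(dz)\Big]\sigma(dx)
\end{equation}
for all $g\in C_c^\infty(0,\infty)$. Existence of a solution is proved in subsection \ref{conv}, by an argument that uses only subsection \ref{uniq}.

\subsection{Uniqueness}\label{uniq}
Let $\ba$ be admissible and let $\sigma$ be a solution. If $\psi\equiv0$, then \eqref{bal} says that $\bar F(x):=\sigma((x,\infty))$ solves $v\bar F''-b\bar F'-q\bar F=0$ in the sense of distributions. Since $\bar F(0+)=1$ and $\bar F(\infty)=0$, the law $\sigma$ is exponential, and its rate is the unique positive zero of $\kappa$.

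Assume from now on that $\psi\not\equiv0$. For $\re u>0$,
\begin{equation}\label{facts}
\re\psi(u)\geq\psi(\re u),\qquad|\psi(u)|\leq C(1+|u|),\qquad|\arg\psi(u)|\leq|\arg u| .
\end{equation}
The first two bounds follow from \eqref{bern}. The third follows from the Schwarz--Pick lemma: $\psi$ maps the half-plane and the positive axis into themselves, and the hyperbolic distance from $u$ to that axis is an increasing function of $|\arg u|$. Define
\[
\Lambda(s):=\int_1^s\frac{\kappa(u)}{\psi(u)}du,\quad\re s>0,\qquad\qquad\Sigma:=\{s:|\arg s|\leq\pi/5\}.
\]
By \eqref{facts}, $|\Lambda(s)|\leq C|s|^3$ for $\re s\geq1$. The polynomial $\kappa$ has degree $k\in\{1,2\}$ and a positive leading coefficient, so
\begin{equation}\label{grow}
\Lambda'(s)\geq s^{k-1}/C\qquad\text{for large real }s .
\end{equation}
Let $u=\rho e^{\ii\varphi}$ with $0\leq\varphi\leq\pi/5$. As $\rho\to\infty$, we have $\partial_\varphi\arg\kappa(u)=\re(u\kappa'(u)/\kappa(u))\to k$ uniformly. So, for large $\rho$, \eqref{facts} places the argument of $u\kappa(u)/\psi(u)$ in $[0,5\varphi]\subset[0,\pi]$, and
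\begin{equation}\label{arc}
\partial_\varphi\,\re\Lambda(\rho e^{\ii\varphi})=-\mathrm{Im}\,\frac{u\kappa(u)}{\psi(u)}\leq0 .
\end{equation}

Let $\mathcal H$ be the linear space of entire functions $M$ with the following properties:
\begin{itemize}
\item $|M(s)|\leq C\exp(C|s|^3)$ for all $s$;
\item $M$ is bounded in $\re s\leq0$, and $M(s)\to0$ as $s\to-\infty$;
\item for some constant $c(M)$, we have $M(s)=c(M)e^{\Lambda(s)}+O(|s|^2)$ as $s\to\infty$ in $\Sigma$.
\end{itemize}
Suppose $c(M)=0$. The two sectors between $\Sigma$ and the imaginary axis have opening $3\pi/10<\pi/3$. The Phragm\'en--Lindel\"of theorem \cite[Section 5.61]{tit} thus shows that $M(s)/(1+s)^2$ is bounded in them. By Liouville's theorem $M$ is a polynomial, and by the second property it is zero. Therefore
\begin{equation}\label{dim}
\dim\mathcal H\leq1 .
\end{equation}
We show that $M(s):=\int e^{sx}\sigma(dx)$ belongs to $\mathcal H$. As $M(0)=1$, uniqueness will follow.

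We first check that $M$ is entire. Choose cut-off functions $\zeta_n\in C_c^\infty(0,\infty)$ with $0\leq\zeta_n\uparrow1$ and $|\zeta_n'(x)|\leq C/x$, which eventually equal one on each compact subset of $(0,\infty)$. Applying \eqref{bal} to $\zeta_ng$ extends it to smooth $g\geq0$ with $g(0)=0$ and with $g,g'$ bounded.

For $\theta,K>0$, take $h(x):=e^{\theta x}-1$ and $g:=K(1-e^{-h/K})$. Then $g$ is increasing, $g\leq h$ and $g'\leq\theta(1+g)$. For $x\geq2$ we have $h(x-1)\geq h(x)h(1)/h(2)$, and by concavity $g(x-1)\geq g(x)h(1)/h(2)$. With $c_1:=\nu([0,1])h(1)/h(2)>0$, equation \eqref{bal} gives
\[
c_1\int_{[2,\infty)}xg(x)\sigma(dx)\leq v\theta+(v\theta+|b|)\int g\,d\sigma .
\]
Choose $x_0\geq2$ with $c_1x_0\geq v\theta+|b|+1$. Then $\int_{[x_0,\infty)}g\,d\sigma\leq v\theta+(v\theta+|b|)h(x_0)$, and $K\to\infty$ yields $M(\theta)<\infty$.

Dominated convergence now allows $g(x)=e^{sx}-1$ in \eqref{bal}. For $\re s>0$ this gives
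\begin{equation}\label{ode}
\psi(s)M'(s)-\kappa(s)M(s)=sR(s),
\end{equation}
where
\[
R(s):=\frac qs-b+\int x\Big[q+\nu([0,x])+\int_0^\infty e^{-sz}\bar\Pi(x+z)dz\Big]\sigma(dx).
\]
The function $R$ is unknown, but we only need that it is bounded in $\re s\geq1$. This holds because the inner integral is at most $\psi(1)$ in modulus there, and $\nu([0,x])\leq C(1+x)$.

By \eqref{ode}, $(e^{-\Lambda}M)'(s)=e^{-\Lambda(s)}sR(s)/\psi(s)$, and $|sR(s)/\psi(s)|\leq C|s|$ for $\re s\geq1$. By \eqref{grow}, $e^{-\Lambda(s)}M(s)$ has a limit $c$ as $s\to+\infty$, and
\[
M(s)-ce^{\Lambda(s)}=-\int_s^{+\infty}e^{\Lambda(s)-\Lambda(u)}\frac{uR(u)}{\psi(u)}du .
\]
For large $s\in\Sigma$, integrate along the circular arc from $s$ to $|s|$ and then along the real axis. By \eqref{arc} and conjugate symmetry, the arc contributes $O(|s|^2)$. By \eqref{arc} and \eqref{grow}, the half-line contributes $O(|s|)$. This is the third property of $\mathcal H$. The first then follows from $|M(s)|\leq M(|s|)$, and the second holds because $\sigma$ is carried by $(0,\infty)$. Uniqueness is proved.

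Note also that $c(M)>0$, since $M$ grows at least exponentially on the positive axis.

\subsection{The density}
Let $v>0$ and $\psi\not\equiv0$. Consider $u=c+te^{\ii\pi/3}$ with $1\leq c\leq3$ and $t\to\infty$. By \eqref{facts}, the derivative $\partial_t\Lambda(u)=e^{\ii\pi/3}\kappa(u)/\psi(u)$ has modulus at least $t/C$, and its argument is within $\pi/3+o(1)$ of $\pi$. Hence $\re\Lambda(u)\leq C-t^2/C$, and we may define
\begin{equation}\label{dens}
p(x):=\frac1{2\pi\ii}\int_{\Gamma_1}e^{\Lambda(u)-ux}du,\quad x>0,\qquad\qquad I_c(s):=\frac1{2\pi\ii}\int_{\Gamma_c}\frac{e^{\Lambda(u)}}{u-s}du .
\end{equation}
For $\re s<1$ we have $\widetilde M(s):=\int_0^\infty e^{sx}p(x)dx=I_1(s)$. By Cauchy's theorem, $\widetilde M$ extends to an entire function, equal to $I_3$ to the left of $\Gamma_3$ and to $e^\Lambda+I_1$ to the right of $\Gamma_1$.

Use the first expression on and to the left of $\Gamma_2$, and the second to its right. The Cauchy integrals are then bounded, and all large points of $\Sigma$ lie to the right of $\Gamma_2$. Thus $\widetilde M\in\mathcal H$, with $c(\widetilde M)=1$. By \eqref{dim}, $M$ is a multiple of $\widetilde M$, so $\sigma$ has a density proportional to $p$.

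We next show that $\sigma$ determines the ratio $\kappa/\psi$. Suppose two parameter vectors, each with $v>0$ and $\psi\not\equiv0$, have the same solution. Then $M=c_je^{\Lambda_j}+O(s^2)$ on the positive axis, with $c_j>0$, $j=1,2$. By \eqref{grow} with $k=2$, the function
\[
D(s):=s^{-3}\big(\Lambda_1(s)-\Lambda_2(s)+\log(c_1/c_2)\big)
\]
decays there faster than any exponential. It is also bounded in $\re s\geq1$. For each $K>0$, the Phragm\'en--Lindel\"of theorem shows that $e^{K(s-1)}D(s)$ is bounded in both quadrants of this half-plane. It is therefore bounded by $\sup_{\re s=1}|D(s)|$. Letting $K\to\infty$ gives $D\equiv0$, and so $\Lambda_1'=\Lambda_2'$.

\subsection{The case $\psi(s)=s^\alpha$}
For $0<\gamma\leq1$, let $\mathcal M_\gamma$ have the Mittag-Leffler law of index $\gamma$. This is the law on $(0,\infty)$ with
\[
E(e^{z\mathcal M_\gamma})=E_\gamma(z):=\sum_{n=0}^\infty\frac{z^n}{\Gamma(1+\gamma n)};
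\]
see \cite[Section 8.0.5]{bgt}. In particular, $\mathcal M_1=1$. In every sector $|\arg z|\leq\varphi_0<\pi\gamma$ one has $E_\gamma(z)=\gamma^{-1}\exp(z^{1/\gamma})+O(1/|z|)$ as $z\to\infty$ \cite[Theorem 1.3]{pod}.

Let $0\leq\alpha\leq1$. For $\ba=(1,0,0,s^\alpha)$ put $\beta:=3-\alpha$, and for $\ba=(0,1,0,s^\alpha)$ put $\beta:=2-\alpha$. In both cases $\Lambda(s)=(s^\beta-1)/\beta$ with $1\leq\beta\leq3$. Hence $E_{1/\beta}(\beta^{-1/\beta}s)$ belongs to $\mathcal H$, and by \eqref{dim} it equals $M(s)$. Together with the existence proved in subsection \ref{conv}, we obtain the following result.

\begin{theorem}\label{laws}
For each admissible $\ba=(v,b,q,\psi)$, exactly one probability law $\A(\ba)$ on $(0,\infty)$ with finite mean solves \eqref{bal}. Moreover:
\begin{enumerate}
\item If $\psi\equiv0$, it is exponential, with rate equal to the positive zero of $\kappa$.
\item If $v>0$ and $\psi\not\equiv0$, it has a density proportional to the function $p$ in \eqref{dens}. Among such parameters, the law determines $\kappa/\psi$.
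\item For $0\leq\alpha\leq1$, both $\A(1,0,0,s^\alpha)$ and $\A(0,1,0,s^\alpha)$ are laws of $\beta^{-1/\beta}\mathcal M_{1/\beta}$, with $\beta=3-\alpha$ and $\beta=2-\alpha$ respectively.
\end{enumerate}
\end{theorem}

A change of variables in \eqref{bal} shows that, for all $\ell,\tau>0$,
\begin{equation}\label{scale}
\xi\sim\A(v,b,q,\psi)\quad\Longrightarrow\quad\xi/\ell\sim\A\big(\tau v/\ell^2,\ \tau b/\ell,\ \tau q,\ \tau\ell\psi(\cdot/\ell)\big).
\end{equation}

\begin{remark}
Integration by parts in \eqref{bal} shows that $\A(v_1,b_1,0,s)$ is the normal law with mean $b_1$ and variance $v_1>0$, conditioned to be positive. If $\A(v,0,0,\psi)$ equals such a law, then $\psi(s)=vs^2/(v_1s+b_1)$ by Theorem \ref{laws}. As $\psi$ is positive and concave, $b_1=0$. So for $b=q=0$, a truncated normal law occurs exactly when $\psi(s)=ds$.
\end{remark}

\section{General service times: scaling limits}\label{limits}
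We return to \eqref{rec}. The vector $(B,J)$ now has an arbitrary joint law with finite second moments, and some of the $\psi_i$ may vanish.

For $0<r<1$, let $W(r)$ have the law $(1-r)\sum_nr^nP(W_n\in\cdot\,|W_0=0)$. This is the waiting time at a geometric horizon in an initially empty queue. Let $W(1)$ have any stationary law. With the model and the horizon we associate $\ba=(v,b,q,\psi)$, where
\[
Y:=B-J,\qquad v:=\tfrac12E(Y^2),\qquad b:=E(Y),\qquad q:=(1-r)/r .
\]
We write $\mathrm{dist}$ for the Wasserstein distance, that is, the $L^1$ distance between distribution functions. On $[0,\infty)$, convergence in this distance amounts to weak convergence together with convergence of the means.

\subsection{A moment bound}
Let $\delta:=\sum_ip_i(1-e^{-\psi_i(1)})\in(0,1)$. Given $W_0=w$, put $u:=[w+Y_0]^+$. Since $u\leq w+B_0$, we have $W_1\leq[u-X_0(u)]^+$. For fixed $u\geq1$, concavity gives $u\psi_i(1/u)\geq\psi_i(1)$, so
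\[
E\big(([u-X(u)]^+)^2\big)\leq u^2E(e^{-X(u)/u})\leq(1-\delta)u^2 .
\]
For $u<1$ the left side is at most $u^2\leq(1-\delta)u^2+\delta$. Hence
\begin{equation}\label{drift}
E(W_1^2|W_0=w)\leq(1-\delta)(w^2+2bw+2v)+\delta .
\end{equation}
It follows that $E(W_n^2|W_0=w)\leq(1-\delta/2)^nw^2+C$. The transition kernel is weakly continuous, because $X$ is almost surely continuous at each fixed time. So a stationary law exists by the Krylov--Bogolyubov argument. Truncating the last bound and letting $n\to\infty$ shows that every stationary law has a finite second moment.

Let $W=W(r)$ be independent of $(B,J,X)$, and set $W':=[W+Y-X(W+B)]^+$. For all $r\in(0,1]$ we have $Ef(W)=(1-r)f(0)+rEf(W')$, that is,
\begin{equation}\label{fix}
E\big(f(W')-f(W)\big)=qE\big(f(W)-f(0)\big).
\end{equation}
Taking $f(x)=x^2$ and using \eqref{drift}, we find
\begin{equation}\label{mom}
(q+\delta)E(W^2)\leq2(1-\delta)(bE(W)+v)+\delta .
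\end{equation}

\subsection{Convergence of rescaled models}\label{conv}
Consider a sequence of models and horizons with fixed $N$ and $p_i$. Its index $k$ is mostly suppressed. Suppose there are numbers $\tau\to\infty$ such that
\begin{equation}\label{array}
(\tau v,\tau b,\tau q,\tau\psi)\to\ba_*=(v_*,b_*,q_*,\psi_*),\qquad\tau E\big(Y^2\min(1,|Y|)\big)\to0,\qquad E(B)\to0,
\end{equation}
where $\ba_*$ is admissible and the exponents converge pointwise on $(0,\infty)$. Then $\psi_i(s)=O(1/\tau)$ for each $i$ and $s$, so $\tau\delta\to\psi_*(1)$. Multiplying \eqref{mom} by $\tau$, we see that there are two cases:
\begin{itemize}
\item If $q_*+\psi_*(1)>0$, then $E(W^2)$ is bounded.
\item Otherwise $b_*<0$, and $\limsup E(W)\leq v_*/|b_*|$.
\end{itemize}
In both cases the laws of $W$ are tight. Let $\sigma$ be a weak limit along a subsequence. It is a law on $[0,\infty)$ with finite mean.

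Take $g\in C_c^\infty(\mathbb R)$ and $f(x):=\int_0^xg(y)dy$. Put $U:=W+Y$ and $V:=U-X(W+B)$, so that $W'=V^+$. If $g\geq0$, then $f(V^+)\geq f(V)$, and \eqref{fix} gives
\begin{equation}\label{pre}
\tau E\big(f(U)-f(W)\big)\leq\tau qEf(W)+\tau E\big(f(U)-f(V)\big).
\end{equation}
If instead $g$ is supported in $(0,\infty)$, then $f(V^+)=f(V)$, and \eqref{pre} is an equality. By Taylor's formula and \eqref{array}, the left side tends to $\int(v_*g'+b_*g)d\sigma$.

The last term in \eqref{pre} equals $Eh_k(U,W+B)$, where
\[
h_k(u,t):=\int_0^\infty g(u-z)\,\tau P(X(t)>z)\,dz .
\]
The measure $\tau P(X(t)>z)dz$ has transform
\[
\frac\tau s\sum_{i=1}^Np_i\big(1-e^{-t\psi_i(s)}\big)\leq\frac{t\,\tau\psi(s)}s .
\]
Along any sequence $t_k\to t$, this transform tends to $t\psi_*(s)/s$. By the continuity theorem for Laplace transforms,
\[
h_k(u_k,t_k)\to t\int g(u-z)\nu_*(dz)\qquad\text{whenever }(u_k,t_k)\to(u,t),
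\]
where $\nu_*$ is the measure associated with $\psi_*$.

The density $\tau P(X(t)>z)$ is nonincreasing in $z$, so every interval of length $L$ has mass at most $e^Lt\,\tau\psi(1)$. Hence $|h_k(U,W+B)|\leq C\tau\psi(1)(W+B)$. This bound is uniformly integrable in the first case above, and tends to zero in mean in the second. Since $Y$ and $B$ tend to zero in probability, the extended continuous mapping theorem turns \eqref{pre} into
\begin{equation}\label{ineq}
\int(v_*g'+b_*g)\,d\sigma\leq\int\Big[q_*f(x)+x\int g(x-z)\nu_*(dz)\Big]\sigma(dx),\qquad g\geq0,
\end{equation}
with equality for every $g\in C_c^\infty(0,\infty)$.

It remains to exclude an atom at zero. Fix $g\geq0$ with $g(0)=g'(0)=1$, apply \eqref{ineq} to $g(\cdot/\epsilon)$, and let $\epsilon\downarrow0$. The right side tends to zero by dominated convergence, since $\nu_*$ has no atom in $(0,\infty)$ and gives bounded mass to intervals of unit length. The left side equals
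\[
\frac{v_*}\epsilon\big(\sigma(\{0\})+o(1)\big)+b_*\big(\sigma(\{0\})+o(1)\big).
\]
As $v_*>0$ or $b_*>0$, we conclude that $\sigma(\{0\})=0$.

So $\sigma$ solves \eqref{bal} for $\ba_*$, and by subsection \ref{uniq} the whole sequence converges weakly to it. The means converge as well. In the first case this follows from uniform integrability. In the second, $\sigma$ is exponential with mean $v_*/|b_*|$, and we combine the bound on $\limsup E(W)$ with Fatou's lemma. We have shown the following.

\begin{proposition}\label{prop}
If $N$ and the $p_i$ are fixed and \eqref{array} holds with $\ba_*$ admissible, then $\A(\ba_*)$ exists and $\mathrm{dist}(W(r),\A(\ba_*))\to0$.
\end{proposition}

Every admissible $\ba_*$ can be reached in this way. For $\tau\geq1$, define a \emph{test model} with $N=1$ by
\begin{equation}\label{test}
\psi(s)=\frac{\psi_*(s)}\tau+\frac s{\tau^2},\qquad q=\frac{q_*}\tau,\qquad Y=\frac{b_*}\tau\pm\sqrt{\frac{2v_*}\tau},\qquad B=Y^+,\quad J=(-Y)^+,
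\end{equation}
where the two signs are equally likely. These models satisfy \eqref{array} as $\tau\to\infty$. This proves the existence claimed in Theorem \ref{laws}.

The test models also give continuity. If $\ba_k\to\ba_*$ and all these vectors are admissible, then
\begin{equation}\label{cont}
\mathrm{dist}(\A(\ba_k),\A(\ba_*))\to0 .
\end{equation}
Indeed, choose $\tau_k\geq k$ so that the law of $W(r)$ in the test model for $\ba_k$ is within $1/k$ of $\A(\ba_k)$. The resulting sequence satisfies \eqref{array} with limit $\ba_*$, and Proposition \ref{prop} applies.

\subsection{An approximation that requires no scaling assumption}
Now take any sequence of models and horizons, with fixed $N$ and $p_i$, such that
\begin{equation}\label{ht}
\begin{array}{c}
\psi(1)\to0,\qquad r\to1,\qquad\liminf b\geq0,\qquad\liminf v>0,\vspace{1mm}\\
B^2+J^2\text{ is uniformly integrable.}
\end{array}
\end{equation}
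The stationary case $r\equiv1$ is included. We may assume $v>0$ throughout. Define $\ell>0$ by
\begin{equation}\label{ell}
\frac v\ell+b=q\ell+\ell^2\psi(1/\ell).
\end{equation}
The left side decreases from $+\infty$ and the right side increases from $0$ to $\infty$, so the root is unique. At any fixed argument the right side tends to zero along the sequence, while the left side has a positive lower limit. Hence $\ell\to\infty$. Put $1/\tau:=v/\ell^2+b^+/\ell$. Since $v$ and $b$ are bounded, $\tau\to\infty$.

The process $W_n/\ell$ obeys \eqref{rec} with $B/\ell$, $J/\ell$ and exponents $\ell\psi_i(\cdot/\ell)$. Its parameters, multiplied by $\tau$, are
\[
\tilde\ba=(\tilde v,\tilde b,\tilde q,\tilde\psi):=\big(\tau v/\ell^2,\ \tau b/\ell,\ \tau q,\ \tau\ell\psi(\cdot/\ell)\big),
\]
and our choices give
\begin{equation}\label{norm}
\tilde v+\tilde b^+=1,\qquad\tilde q+\tilde\psi(1)+(-\tilde b)^+=1 .
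\end{equation}
The functions $\tilde\psi$ are nondecreasing and bounded by $\max(1,s)$, and the class \eqref{bern} is closed under pointwise limits \cite[Chapter 3]{ssv}. So every subsequence has a further subsequence along which $\tilde\ba$ converges to some $\ba_*$. By \eqref{norm}, $\ba_*$ is admissible. Moreover $E(B)/\ell\to0$, and uniform integrability gives
\[
\frac\tau{\ell^2}E\big(Y^2\min(1,|Y|/\ell)\big)\leq\frac1vE\big(Y^2\min(1,|Y|/\ell)\big)\to0 .
\]
By Proposition \ref{prop} and \eqref{cont}, both the law of $W(r)/\ell$ and $\A(\tilde\ba)$ converge to $\A(\ba_*)$ along this subsequence. The limit has a finite positive mean. In view of \eqref{scale}, it follows for the whole sequence that $\mathrm{dist}(W(r),\A(\ba))=o(\ell)$ and that $E(W(r))$ is of exact order $\ell$. It also follows that every weak limit of $W(r)/E(W(r))$ belongs to the family $\A$.

Conversely, change the unit of length in the test models \eqref{test} so that $v=1$. Then $|Y|\leq2$, and $b$ tends to zero if $v_*>0$ and is positive if $v_*=0$. By concavity, $\psi(1)$ still tends to zero. So \eqref{ht} holds, and every member of the family is reached. This proves our main result.

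\begin{theorem}\label{main}
For every sequence of models \eqref{rec} and horizons $r\in(0,1]$ that has fixed $N$ and $p_i$ and satisfies \eqref{ht},
\[
\frac{\mathrm{dist}\big(W(r),\,\A(v,b,q,\psi)\big)}{E(W(r))}\to0 .
\]
Here $\A(v,b,q,\psi)$ has density proportional to
\[
\frac1{2\pi\ii}\int_{\Gamma_1}\exp\Big(-sx+\int_1^s\frac{vu^2+bu-q}{\psi(u)}\,du\Big)ds,\qquad x>0 .
\]
The ratio of $E(W(r))$ to the root $\ell$ of \eqref{ell} stays bounded away from zero and infinity. The possible weak limits of $W(r)/E(W(r))$ along such sequences are exactly the laws $\A(\ba_*)$ of mean one, with $\ba_*$ admissible. For $r\equiv1$ they are exactly those with $q_*=0$.
\end{theorem}

\subsection{Slowing down fixed subordinators}
Fix $X$ and the law of $(B,J)$, with $v>0$ and $b\geq0$. Let $W_\epsilon$ have a stationary law of the model with
\begin{equation}\label{slow}
A_n=X_n(\epsilon(W_n+B_n))+J_n .
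\end{equation}
For linear $X$ this is the weak dependence regime of \cite[subsection 2.3.1]{df}, considered here at critical load and in overload. The exponent is now $\epsilon\psi$, and \eqref{ell} becomes
\begin{equation}\label{elleps}
\epsilon\,\ell_\epsilon^3\,\psi(1/\ell_\epsilon)=v+b\ell_\epsilon .
\end{equation}
The rescaled exponent is $\tilde\psi(s)=\psi(s/\ell_\epsilon)/\psi(1/\ell_\epsilon)$. The pair $(\tilde v,\tilde b)$ equals $(1,0)$ if $b=0$, and tends to $(0,1)$ if $b>0$. If $\psi$ is regularly varying at zero with index $\alpha$, then $\tilde\psi(s)\to s^\alpha$. The limit of $W_\epsilon/\ell_\epsilon$ is then given by Proposition \ref{prop} and part 3 of Theorem \ref{laws}.

For a converse, let $b=0$ and suppose that, for some constants $c_\epsilon>0$, the variables $W_\epsilon/c_\epsilon$ converge weakly to a law that is not concentrated at zero. Every sequence $\epsilon\to0$ has a subsequence along which $\tilde\psi\to\psi_*$ and $c_\epsilon/\ell_\epsilon\to c_*\in[0,\infty]$. Along it, $W_\epsilon/\ell_\epsilon$ converges to a law on $(0,\infty)$, so $0<c_*<\infty$. By \eqref{scale}, the limit of $W_\epsilon/c_\epsilon$ is $\A(1,0,0,\psi_{**})$, where $\psi_{**}:=c_*^3\psi_*(\cdot/c_*)$.

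By part 2 of Theorem \ref{laws}, $\psi_{**}$ does not depend on the subsequence. Neither does $c_*$, since $\psi_*(1)=1$ makes it the unique positive root of $\psi_{**}(c)=c^3$. Hence $\tilde\psi$ converges as $\epsilon\downarrow0$. As $\ell_\epsilon$ runs through all large values, $\psi$ is regularly varying at zero \cite[Theorem 1.4.1]{bgt}. We have obtained the following result.

\begin{theorem}\label{ml}
Let $B$ and $J$ have finite second moments, with $v>0$ and $b\geq0$, and let $W_\epsilon$ and $\ell_\epsilon$ be defined through \eqref{slow} and \eqref{elleps}. If $\psi$ is regularly varying at zero with index $\alpha\in[0,1]$, then, as $\epsilon\downarrow0$,
\[
\frac{W_\epsilon}{\ell_\epsilon}\to\beta^{-1/\beta}\mathcal M_{1/\beta}\ \text{ in distribution},\qquad\frac{E(W_\epsilon)}{\ell_\epsilon}\to\frac{\beta^{-1/\beta}}{\Gamma(1+1/\beta)},
\]
where $\beta=3-\alpha$ if $b=0$, and $\beta=2-\alpha$ if $b>0$. For $b=0$, regular variation of $\psi$ at zero is also necessary for some rescaling $W_\epsilon/c_\epsilon$ to have a weak limit that is not concentrated at zero.
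\end{theorem}

\begin{remark}
For $\psi(s)=s^\alpha$ the waiting time is of order $\epsilon^{-1/(3-\alpha)}$ at critical load, and of order $\epsilon^{-1/(2-\alpha)}$ in overload. At critical load the limit is half-normal for $\alpha=1$, which covers all subordinators of finite mean, and has density $3\mathrm{Ai}(x)$ for $\alpha=0$. In overload with $\alpha=1$ the limit is deterministic, and our results give only a law of large numbers.
\end{remark}

\section{Conclusion}
We have analysed queues in which the interarrival time depends on the previous system time through subordinators. For service times with a rational transform that are independent of the delay, iterating the inverse mappings $\Phi_i$ gives an exact solution. For general service times under \eqref{ht}, the first-order behaviour is governed by the single function $\kappa/\psi$.

Several questions remain. We have no exact formula for service times with a non-rational transform, and no rate of convergence in Theorem \ref{main}. Service times of infinite variance should lead to limits with jumps in both directions, for which the entire functions of Section \ref{family} are no longer available.

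\end{document}
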